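# The Speedup Needed for Energy-Efficient Online Scheduling of Unrelated Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extra power helps some tasks much more than others. Coté, Meyerson, Roytman, Shindler and Tagiku modeled this for preemptive deadline scheduling on one processor. They found that a constant speedup lets an online algorithm match the optimum energy when all tasks respond to power alike, and that no constant suffices in general. We determine how the required speedup grows with the number $K$ of task types, where each type has its own convex power function and the processor may be time-shared.

Our main result is a lower bound. For every speedup below $e+c(K-1)$, there are $K$ types for which no online algorithm, even a randomized one, has a bounded competitive ratio. Here $c\approx 2.36$ is the optimal expected cost of searching a half-line for an exponentially distributed target. The constant is exact: a deterministic algorithm with speedup $cK+O(\sqrt K)$ never uses more energy than the optimum.

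We then consider power functions $r^\beta$, where each task has its own exponent $\beta\in[2,\alpha]$. The speedup that is necessary and sufficient for competitive ratio $\rho\ge1$ is $\Theta(\log(2+\alpha/(1+\ln\rho)))$.

## 1 Introduction

A variable-speed processor saves energy by working as slowly as its deadlines permit. Most of the theory assumes that a single curve relates power to progress for all tasks. Real workloads mix tasks limited by computation with tasks limited by memory, and these have different curves.

Coté et al. [7] studied the online problem for such *unrelated tasks*. They give the algorithm a speedup: for the same power, it works some factor faster than the offline optimum. If all tasks share a curve, their Theorem 6 and the preceding rounding of speeds match the optimum energy with speedup 4. For unrelated tasks, they give speedups logarithmic in numerical parameters of the input and rule out any constant.

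In this paper, we ask how far these results can be improved when there are only $K$ different curves, which we call *types*. Dividing the processor equally among the types gives speedup $4K$. This seems wasteful, since the optimum must also fit all the types onto one processor. The lower bound of [7] uses a number of types exponential in the speedup, so it is only logarithmic in $K$.

We close this exponential gap and find the leading constant. Let $\sigma(K)$ be the infimum of the speedups that permit a bounded competitive ratio for every collection of $K$ types. Define

$$c=\inf\Big\{\sum_{n\ge0}y_{n+1}e^{-y_n}\;:\;0=y_0<y_1<y_2<\cdots,\ y_n\to\infty\Big\}. \tag{1}$$

We prove that

$$e+c(K-1)\le\sigma(K)\le eK\quad\text{for all }K,\qquad\text{and}\qquad \sigma(K)\le(\sqrt{cK}+2)^2\quad\text{for }K\ge50.$$

Thus $\sigma(K)/K\to c$. The lower bound allows randomization and any finite competitive ratio. The upper bounds are deterministic and have ratio one.

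The lower bound gives each type its own time scale. If the input stops at any moment, the optimum can use one speed throughout. At this speed the old tasks are very short, and the recent tasks of different types barely interfere. The online algorithm could not afford this speed earlier, so it must give a constant share of its time to every type. The construction uses a number of speeds exponential in $K$. We do not determine the lower-order term of $\sigma(K)$.

Finally, we consider polynomial power functions with task-dependent exponents in $[2,\alpha]$. A common exponent requires only constant speedup, however large it is. With differing exponents, speedup $\Theta(\log\alpha)$ is necessary and sufficient to match the optimum, and it remains necessary even for ratio $e^{\sqrt\alpha}$. We give the whole tradeoff, up to a constant factor in the speedup.

### 1.1 Related Work

Yao, Demers and Shenker [11] introduced speed scaling with deadlines and solved the offline problem for one type. Bansal, Kimbrel and Pruhs [3] proved that $e$ is the best competitive ratio for the maximum speed. One of our $K$ types follows their common-deadline construction, which accounts for the term $e$ in our bound. The idea of overlaying many time scales while the stakes grow geometrically comes from Chrobak et al. [6] and from [7]. We also borrow from [7] the use of virtual machines with geometric speeds, and averaging over a shift of those speeds.

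Shioura, Shakhlevich and Strusevich [10] solve the offline problem with task-dependent power functions by submodular optimization. Albers et al. [1] study deadlines when the power function depends on the processor. For flow time plus energy, arbitrary power functions permit constant ratios on one processor [2], and on heterogeneous processors with speedup $1+\varepsilon$ [8].

The constant (1) comes from a one-sided version of the linear search problem [5], analyzed by Baryshnikov and Zharnitsky [4]. A searcher makes trips from the origin to $y_1,y_2,\dots$ until one trip passes a target at an exponentially distributed distance. The sum in (1) is the expected total outbound length, and numerically $c\approx2.3645$. Our proofs need only the estimate $1\le c<e$. The first inequality follows by comparison with $\int_0^\infty e^{-y}dy$, and the second by taking $y_n=n$.

## 2 Scheduling $K$ Task Types to Minimize Energy

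A *type* is a convex, nondecreasing, lower semicontinuous function $P:[0,\infty)\to[0,\infty]$ with $P(0)=0$ and $P(r)/r\to\infty$ as $r\to\infty$. Running a task of this type at *setting* $r$ performs $r$ units of work and uses $P(r)$ units of energy per unit time. With speedup $\sigma\ge1$, the same setting performs $\sigma r$ units of work for the same energy.

**Problem 1** (Scheduling with $K$ Types)**.** *Types $P_1,\dots,P_K$ are given. Task $i$ is revealed at its arrival time $a_i$, together with its type, its workload $\ell_i>0$ and its deadline $d_i$. A single processor must complete each task within its window $I_i=[a_i,d_i)$. The objective is to minimize total energy.*

Preemption is free. As in [7], the processor may be time-shared among tasks and settings, with work and energy accruing in proportion to the shares. We write $OPT$ for the offline minimum energy without speedup, and consider only inputs for which it is finite. A randomized algorithm is $\rho$-competitive if it always meets the deadlines and has expected energy at most $\rho\cdot OPT$ on every fixed input.

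This includes Variable Workload Task Scheduling [7, Problem 5] with free idling. There, speed $j$ has power $p_j$, and tasks with proportional vectors of running times form a type. If a type progresses at rate $r[j]$ at speed $j$, its function $P$ is the lower convex envelope of $(0,0)$ and the points $(r[j],p_j)$. It is infinite beyond the largest rate.

We will use the standard *interval condition* [9]. On a processor offering rate $s(t)$, a set of tasks can be completed if and only if, for every interval $J$, the tasks with windows inside $J$ have total workload at most $\int_J s$. In that case earliest deadline first (EDF) completes them.

### 2.1 Lower Bound

Fix $\delta\in(0,1]$ and let $q=e^{-\delta}$. Note that $1+\delta\le1/q$ and $q\delta\le1-q\le\delta$. We first choose the mixture of window lengths for a single type.

**Lemma 1.** *There are $w_1,\dots,w_S\ge0$ such that, with $A_s=w_1+\dots+w_{\min(s,S)}$,*

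$$\sum_{i=0}^{x-1}q^iA_{y+i+1}\le x+y\quad\text{for all integers }x\ge1,\ y\ge0, \tag{2}$$

$$\sum_{s=1}^S w_sq^s\ge q^3c. \tag{3}$$

*Proof.* For $u>0$, let $f(u)$ be the infimum of $y_1u+\sum_{n\ge1}y_{n+1}e^{-y_n}$ over all nonnegative sequences tending to infinity. This function has four properties.

- It is concave and nondecreasing, being an infimum of nondecreasing affine functions.
- $f(1)=c$. Indeed, with $y_0=0$, deleting the terms $y_n$ ($n\ge1$) that do not exceed all earlier terms cannot increase the sum in (1).
- $f(u)\to0$ as $u\to0$. To see this, take $y_n=L+n$ with $L$ large.
- $f(u)\le Lu+f(e^{-L})$ for every $L\ge0$, by taking $y_1=L$.

Let $B_0=0$, and for $s\ge1$ let

$$B_s=\frac{f(q^{s-1})-f(q^s)}{\delta q^{s-1}}.$$

This is $(1-q)/\delta$ times the average slope of $f$ on $[q^s,q^{s-1}]$, so $B_s$ is nondecreasing in $s$. Choose $S$ with $f(q^S)\le(1-q)c$, and set $w_s=B_s-B_{s-1}$ for $s\le S$. Then $A_s\le B_s$ for all $s$. By telescoping and the last property with $L=\delta(x+y)$,

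$$\sum_{i=0}^{x-1}q^iB_{y+i+1}=\frac{f(q^y)-f(q^{x+y})}{\delta q^y}\le x+y.$$

This proves (2). Summation by parts gives

$$\sum_{s=1}^Sw_sq^s\ge(1-q)\sum_{s=1}^SB_sq^s=\frac{q(1-q)}{\delta}\big(c-f(q^S)\big)\ge q^3c.\qquad\square$$

Choose integers $H\ge1/\delta^2$ and $N\ge\max\{2,\ S/(1-q),\ 2A_S/(1-q)^2\}$, depending only on $\delta$. We divide the time interval $[0,1)$ as follows.

- There are *phases* $h=0,\dots,H$. Phase $h$ starts at time $1-q^h$. Its length is $L_h=(1-q)q^h$ for $h<H$, and $L_H=q^H$.
- Each phase consists of $N^{K-1}$ equal *steps*. Number all the steps consecutively as $j=0,\dots,m-1$. The length $\Delta_j$ of step $j$ is at least $\Delta=(1-q)q^H/N^{K-1}$.
- For $1\le k\le K$, the *$k$-segment* numbered $n$ consists of steps $nN^{k-1},\dots,(n+1)N^{k-1}-1$. In particular, the $K$-segments are the phases.

The input consists of the following tasks, omitting any with zero workload.

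- Let $k<K$ and $1\le s\le S$, and suppose that $k$-segments $n,\dots,n+s-1$ lie in one phase and each have length $D$. There is a task of type $k$ whose window is the union of these segments and whose workload is $q\,w_s\,e^{\delta n}D$.
- At the start of each phase, a task of type $K$ arrives with deadline $1$ and workload $q^2e\delta$.

By *speed $j$* we mean running each type $k$ at setting

$$r_k[j]=\exp(\delta j/N^{k-1}).$$

**Lemma 2.** *The tasks that have arrived by the start of step $j$ can all be completed using only speed $j$, without speedup.*

*Proof.* Consider only these tasks. Let step $j$ lie in phase $h$ and in $k$-segment $n_k$, so that $r_k[j]\ge e^{\delta n_k}$.

Fix a phase $g$, and let $D_k=L_gN^{k-K}$ be the length of its $k$-segments. For $k<K$, a task of this phase with parameters $n,s$ takes time at most $q\,w_s\,q^{n_k-n}D_k$. All tasks of type $k$ in the phase therefore take at most $A_SD_k/(1-q)$. For every $k\le K$, it follows that the tasks of types less than $k$ in the phase take total time at most

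$$\frac{A_S}{1-q}\cdot\frac{2D_k}{N}\le(1-q)D_k. \tag{4}$$

Let $J$ be an interval in phase $g$ containing a window of some type less than $K$, and let $k$ be the largest such type. Let $n',\dots,n''$ be the $k$-segments contained in $J$. Put

$$n^*=\min(n'',n_k),\qquad x=n^*-n'+1,\qquad y=n''-n^*.$$

A task of type $k$ that arrives in segment $n^*-i$ and has its window in $J$ must have $s\le y+i+1$. By (2), the tasks of type $k$ inside $J$ take time at most

$$qD_k\sum_{i=0}^{x-1}q^iA_{y+i+1}\le qD_k(x+y)\le q|J|.$$

By (4), the smaller types add at most $(1-q)D_k\le(1-q)|J|$. The interval condition shows that all tasks of types less than $K$ can be completed. By (4) with $k=K$, they leave at least a fraction $q$ of every phase idle.

The tasks of type $K$ have a common deadline. It suffices to check, for each $g\le h$, that those from phases $g,\dots,h$ fit into the idle time after $1-q^g$. That idle time is at least $q^{g+1}$. With $x=h-g+1$, these tasks need time at most

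$$q^2e\delta x\,q^h\le q^2e^{\delta x}q^h=q^{g+1}.\qquad\square$$

It remains to choose the power functions. Call the types *$M$-steep* if there are positive numbers $p_0,\dots,p_m$ with $p_{j+1}\ge Mp_j$ such that, for all $k$, $j$ and $r\ge0$,

$$P_k(r_k[j])\le p_j\qquad\text{and}\qquad\frac{r}{r_k[j]}\le1+\frac{P_k(r)}{p_j}. \tag{5}$$

**Lemma 3.** *Suppose that the types are $M$-steep, and that a randomized algorithm with speedup $\sigma$ is $\rho$-competitive, where $\rho\le\delta\Delta M$. Then $\sigma\ge q^6(e+c(K-1))$.*

*Proof.* Run the algorithm on the full input. Until step $j$ ends, it cannot distinguish this input from the prefix in Lemma 2, whose optimum is at most $p_j$. Its expected energy during step $j$ is therefore at most $\rho p_j$.

Let $X_{k,j}$ be its expected work on type $k$ during step $j$, divided by $r_k[j+1]$. Integrating the second inequality of (5), with index $j+1$, over the step gives

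$$\sum_kX_{k,j}\le\sigma\Big(\Delta_j+\frac{\rho p_j}{p_{j+1}}\Big)\le\sigma(1+\delta)\Delta_j\le\frac{\sigma\Delta_j}{q}. \tag{6}$$

Fix a phase $h$ and a type $k<K$, with segment length $D$. A task with parameters $n,s$ must be completed in steps for which $r_k[j+1]\le e^{\delta(n+s)}$. It thus contributes at least $q\,w_sq^sD$ to the sum of $X_{k,j}$ over the phase. At least a fraction $1-S/N\ge q$ of the $k$-segments in the phase release their tasks for all $S$ values of $s$. By (3),

$$\sum_{j\text{ in phase }h}X_{k,j}\ge q^5cL_h.$$

Put $\sigma'=\sigma/q-q^5c(K-1)$. By (6), the sum of $X_{K,j}$ over phase $h$ is at most $\sigma'L_h$; in particular $\sigma'\ge0$. Within this phase we have $r_K[j+1]\le q^{-h-1}$. The total expected work on type $K$ is consequently at most

$$\sigma'\sum_{h=0}^HL_hq^{-h-1}\le\frac{\sigma'(\delta H+1)}{q}\le\frac{\sigma'\delta H}{q^2}.$$

The workload of type $K$ exceeds $q^2e\delta H$. Hence $\sigma'\ge q^4e$, which implies the lemma. $\square$

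**Theorem 1.** *Let $K\ge1$ and $\sigma<e+c(K-1)$. There are $K$ types for which no randomized online algorithm with speedup $\sigma$ has a bounded competitive ratio. To rule out any one given ratio $\rho$, a processor with finitely many speeds suffices.*

*Proof.* Choose $\delta$ so that $\sigma<q^6(e+c(K-1))$. Take speeds $j=0,1,2,\dots$ with powers $p_j=e^{j^2}$, and let $P_k$ be the lower convex envelope of $(0,0)$ and the points $(r_k[j],p_j)$.

The first inequality of (5) is immediate. The second is linear in the pair $(r,P_k(r))$, so it is enough to check it at the defining points. It holds at the origin and at every speed $j'\le j$. For $j'>j$ we have

$$r_k[j']/r_k[j]\le e^{j'-j}\le p_{j'}/p_j.$$

Thus (5) holds for every $j\ge0$. Since $p_j/r_k[j]\to\infty$, it also shows that $P_k(r)/r\to\infty$.

Given $\rho$, choose $j_0$ such that $M=e^{2j_0+1}\ge\rho/(\delta\Delta)$. Measure work of type $k$ in units of $r_k[j_0]$. Since $r_k[j_0+j]=r_k[j_0]r_k[j]$, speeds $j_0,\dots,j_0+m$ show that the types are $M$-steep in these units. Lemma 3 rules out ratio $\rho$. The argument is unchanged if all other speeds are deleted. $\square$

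An additive constant in the definition of competitiveness would not help. Multiplying all times and workloads by a large factor multiplies all energies by that factor.

### 2.2 Algorithmic Results

We now show that the coefficient $c$ cannot be increased. We need three facts about offline schedules, whose proofs are in Appendix A.

By convexity, a task $i$ of type $k$ that receives processor time $x$ is best run at a constant setting. Its energy is then $E_i(x)=xP_k(\ell_i/x)$, a convex nonincreasing function with $E_i(0)=\infty$. An optimum is therefore a vector of *allotments* $x_i$ that minimizes $\sum_iE_i(x_i)$ subject to the interval condition. We treat simultaneous arrivals one at a time.

**Lemma 4.** *Let $x$ be an optimum for a set of tasks. After one more task is added, there is an optimum $x'$ with $x'_i\le x_i$ for every old task $i$.*

If task $i$ has power function $r^{\beta_i}$ with $\beta_i>1$, its *price* at setting $r$ is $(\beta_i-1)r^{\beta_i}=-E_i'(\ell_i/r)$. Its *arrival price* $\lambda_i$ is its price in the optimum for the tasks up to and including $i$.

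**Lemma 5.** *Suppose that every task $i$ has a power function $r^{\beta_i}$ with $\beta_i>1$.*

*(a) For every $\lambda>0$, the tasks with $\lambda_i\le\lambda$ can all be completed by running each at price $\lambda$.*

*(b) Throughout $I_i$, the optimum for the whole input runs tasks of price at least $\lambda_i$.*

Return to arbitrary types. For a task $i$ of type $k$, consider only the tasks of type $k$ up to and including $i$, and compute their optimum for the power function $r^2$. Let $u_i$ be the setting of $i$ in this optimum. Define

$$\theta_k(t)=\max\{u_i: i\text{ has type }k,\ t\in I_i\},$$

with value zero if there is no such task. This is a step function whose value at $t$ is known at time $t$.

**Lemma 6.** *(a) Let $U$ be a finite union of intervals and let $z>0$. The tasks of type $k$ with $I_i\subseteq U$ and $u_i\le z$ have total workload at most $z|U|$.*

*(b) $\sum_k\int P_k(\theta_k(t))\,dt\le OPT$.*

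**Theorem 2.** *For every $K$, there is a deterministic online algorithm for Problem 1 with speedup $eK$ and energy at most $OPT$.*

*Proof.* Give each type $k$ a share $1/K$ of the processor, and run its tasks by EDF at setting $\theta_k(t)$. This offers rate $e\theta_k(t)$. Lemma 6(b) bounds the energy.

Fix an interval $J$ and a real number $s$. By Lemma 6(a), the tasks of type $k$ with $I_i\subseteq J$ and $s-1<\ln u_i\le s$ have workload at most

$$e^s\,\big|\{t\in J:\theta_k(t)>e^{s-1}\}\big|.$$

Integrating over $s$ bounds the whole workload of type $k$ inside $J$ by $e\int_J\theta_k$. So the interval condition holds. $\square$

To reduce $e$ to $c$, we postpone each task until late in its window and then use a setting that has been common during that window. Let

$$\varepsilon=\frac1{2(\sqrt{cK}+2)},\qquad\kappa=\frac c{1-4\varepsilon},\qquad\sigma=\kappa K+\frac1\varepsilon=(\sqrt{cK}+2)^2.$$

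The algorithm maintains an optimum for all tasks seen so far, under their true power functions, and updates it as in Lemma 4. A task $i$ of type $k$ becomes *eligible* at time $t_i=d_i-\varepsilon|I_i|$. At that time we compute three quantities:

- $v_i$, the largest $v$ such that $\theta_k\ge v$ on a subset of $[a_i,t_i)$ of measure at least $\varepsilon|I_i|$;
- $\tau_i$, the current allotment of $i$ in the maintained optimum;
- $x_i=\min(\ell_i/v_i,\tau_i)$.

Task $i$ will run at setting $\ell_i/x_i$, so it needs time $x_i/\sigma$. Eligible tasks are run by EDF.

Observe that $v_i\ge u_i$, and that $\theta_k>v_i$ on at most a fraction $2\varepsilon$ of $I_i$. We also use the fact that a finite family of intervals has a subfamily with the same union that covers each point at most twice. Any minimal subfamily with that union will do.

**Lemma 7.** *If $\mathcal S$ is a set of tasks of one type $k$ and $U$ is the union of their windows, then $\sum_{i\in\mathcal S}\ell_i/v_i\le\kappa|U|$.*

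*Proof.* Fix a sequence as in (1). For an integer $n\ge0$ and a real number $s$, define

$$\mathcal S_{n,s}=\{i\in\mathcal S:\ s-y_{n+1}<\ln u_i\le s-y_n,\ \ \ln v_i\le s\},$$

$$F_{n,s}=\{t\in U:\ s-y_{n+1}<\ln\theta_k(t)\le s\}.$$

Each task in $\mathcal S_{n,s}$ has at most a fraction $2\varepsilon$ of its window outside $F_{n,s}$. Let $V$ be the union of these windows. Passing to a subfamily of overlap at most two gives $|V\setminus F_{n,s}|\le4\varepsilon|V|$. By Lemma 6(a),

$$\sum_{i\in\mathcal S_{n,s}}\ell_i\le e^{s-y_n}|V|\le\frac{e^{s-y_n}|F_{n,s}|}{1-4\varepsilon}.$$

Since $u_i\le v_i$, for each fixed $s$ the sets $\mathcal S_{n,s}$ partition the tasks of $\mathcal S$ with $\ln v_i\le s$. Also $\int|F_{n,s}|\,ds=y_{n+1}|U|$. Therefore

$$\sum_{i\in\mathcal S}\frac{\ell_i}{v_i}=\int_{-\infty}^{\infty}e^{-s}\sum_{n\ge0}\ \sum_{i\in\mathcal S_{n,s}}\ell_i\;ds\le\frac{|U|}{1-4\varepsilon}\sum_{n\ge0}y_{n+1}e^{-y_n}.$$

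Now take the infimum over sequences. $\square$

**Theorem 3.** *For $K\ge50$, there is a deterministic online algorithm for Problem 1 with speedup $(\sqrt{cK}+2)^2$ and energy at most $OPT$.*

*Proof.* We first check the deadlines. Let $J=[t',t'')$, and consider the tasks with $[t_i,d_i)\subseteq J$. Those with $a_i\ge t'$ have $\sum x_i\le\kappa K|J|$, by Lemma 7 applied to each type.

Every remaining task has $a_i<t'\le t_i$. Its value $\tau_i$ is thus at most its allotment in the optimum held just before $t'$. Moreover $|I_i|\le|J|/\varepsilon$, so

$$a_i=t_i-(1-\varepsilon)|I_i|\ge t'-(1/\varepsilon-1)|J|.$$

All these windows lie in one interval of length $|J|/\varepsilon$. Since the optimum held just before $t'$ is feasible, these tasks have $\sum x_i\le|J|/\varepsilon$, counting all types together. The total for both groups is at most $\sigma|J|$, so EDF meets every deadline.

The energy used is

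$$\frac1\sigma\sum_iE_i(x_i)\le\frac1\sigma\Big(\sum_iE_i(\tau_i)+\sum_iE_i(\ell_i/v_i)\Big).$$

Allotments only decrease, so the first sum in parentheses is at most $OPT$.

For the second sum, fix a type $k$ and a number $z\ge0$, and let $G_z=\{t:P_k(\theta_k(t))>z\}$. A task of type $k$ with $P_k(v_i)>z$ has at least a fraction $\varepsilon$ of its window in $G_z$. Passing again to overlap at most two, the union of these windows has measure at most $2|G_z|/\varepsilon$. Lemma 7 gives

$$\sum_{i\text{ of type }k}\frac{\ell_i}{v_i}P_k(v_i)=\int_0^\infty\sum_{\substack{i\text{ of type }k\\P_k(v_i)>z}}\frac{\ell_i}{v_i}\,dz\le\frac{2\kappa}\varepsilon\int P_k(\theta_k(t))\,dt.$$

By Lemma 6(b), the energy is at most $OPT$ times

$$\frac{1+2\kappa/\varepsilon}{\sigma}=\frac1\sigma+4\sqrt{\frac cK}\le\frac1{50}+4\sqrt{\frac e{50}}<1.\qquad\square$$

Together, Theorems 1 and 3 give $\sigma(K)=cK+O(\sqrt K)$.

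## 3 Scheduling Tasks with Differing Exponents

We now let the number of types be unrestricted, but require every power function to be a power law.

**Problem 2** (Task-Dependent Exponents)**.** *A number $\alpha\ge2$ is given. Tasks arrive as in Problem 1, and task $i$ has power function $r^{\beta_i}$, where $\beta_i\in[2,\alpha]$ is revealed on arrival. All deadlines must be met, and the objective is to minimize total energy.*

### 3.1 Lower Bound

**Lemma 8.** *If a randomized algorithm for Problem 2 with speedup $\sigma\ge1$ is $\rho$-competitive, where $\rho\ge1$, then $\alpha\le2^{O(\sigma)}(1+\ln\rho)$.*

*Proof.* Use the construction of Section 2.1 with $\delta=1$, so that $N$ and $H$ are absolute constants. Let $K=\lfloor e^6\sigma\rfloor+1$. Then $\sigma<q^6K\le q^6(e+c(K-1))$.

Put $\mu=\alpha/N^{K-1}$. If $\mu<2$, the claim already holds. Otherwise, give type $k$ the exponent $\mu N^{k-1}\in[2,\alpha]$. Then $P_k(r_k[j])=e^{\mu j}$ for every $k$. Since $z\le1+z^\beta$ for $z\ge0$ and $\beta\ge1$, condition (5) holds with $p_j=e^{\mu j}$.

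The types are thus $e^\mu$-steep, and Lemma 3 forces $\rho>\Delta e^\mu$. As $\ln(1/\Delta)=O(K)$, we conclude that

$$\alpha=N^{K-1}\mu\le N^{K-1}(\ln\rho+O(K))\le2^{O(\sigma)}(1+\ln\rho).\qquad\square$$

### 3.2 Algorithmic Results

**Lemma 9.** *Suppose that all exponents lie in $[\beta,\beta']$, where $\beta\ge2$. For every $s\ge1$, there is a deterministic online algorithm with speedup $2s$ whose energy is at most*

$$\frac{\beta'-1}{\beta-1}\,e^{\beta'}s^{-\beta}\cdot OPT.$$

*Proof.* First let $s=1$. Assign task $i$ to virtual machine $\lceil(\ln\lambda_i)/\beta'\rceil$, where $\lambda_i$ is its arrival price. Machine $z$ runs its tasks by EDF at price $e^{z\beta'}$. It meets their deadlines by Lemma 5(a).

At a given time, let $z^*$ be the highest busy machine. The real processor reproduces the progress of every busy machine $z$ by running that machine's current task $i$ at price $e^{z^*\beta'}$. This raises the task's setting by a factor

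$$e^{(z^*-z)\beta'/\beta_i}\ge e^{z^*-z}.$$

With speedup 2, the required shares of the processor sum to at most $\frac12\sum_{n\ge0}e^{-n}<1$. The power used is at most $e^{z^*\beta'}/(\beta-1)$.

The task on machine $z^*$ has arrival price greater than $e^{(z^*-1)\beta'}$. By Lemma 5(b), the optimum uses power at least $e^{(z^*-1)\beta'}/(\beta'-1)$ at the same time. This proves the case $s=1$.

With a further speedup $s$, divide all settings by $s$. Progress is unchanged, and energy falls by a factor of at least $s^\beta$. $\square$

**Theorem 4.** *Let $\alpha\ge2$ and $\rho\ge1$. For both deterministic and randomized algorithms, the infimum of the speedups $\sigma\ge1$ that permit competitive ratio $\rho$ in Problem 2 is*

$$\Theta\Big(\log\Big(2+\frac{\alpha}{1+\ln\rho}\Big)\Big).$$

*Proof.* The lower bound follows from Lemma 8 and $\sigma\ge1$.

For the upper bound, let $\beta_0=\max\{2,\frac12\ln\rho\}$. Put the tasks with exponents below $\beta_0$ into one group. If this group is nonempty, then $\beta_0=\frac12\ln\rho$, and Lemma 9 schedules it with speedup 2 and ratio $(\beta_0-1)e^{\beta_0}\le\rho$.

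Group the remaining tasks by the exponent ranges $[\beta_0,2\beta_0)$, $[2\beta_0,4\beta_0)$, and so on. For a range $[\beta,2\beta)$, Lemma 9 with $s=13$ gives speedup 26 and ratio at most $3(e^2/13)^\beta\le1$.

There are $B=O(\log(2+\alpha/(1+\ln\rho)))$ groups. Give each a share $1/B$ of a processor with speedup $26B$. The optima of the separate groups sum to at most $OPT$, so the combined algorithm is $\rho$-competitive. $\square$

## A Properties of the Offline Optimum

These proofs use standard exchange arguments for convex scheduling problems (see [10, 11]). Optima exist because the feasible allotments form a compact set and the objective is lower semicontinuous. We realize each optimum by EDF, so that it runs one task at a time in finitely many half-open intervals.

*Proof of Lemma 4.* Give the new task allotment zero in $x$. Among the optima for the enlarged set, choose $x'$ to minimize $\sum_i|x'_i-x_i|$. Suppose that $x'_i>x_i$ for an old task $i$.

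Cut time into slots at all arrivals and deadlines. A schedule is a flow from tasks through slots to a sink, in which each task supplies its allotment and each slot has capacity equal to its length. Decompose the difference between flows for $x'$ and $x$ into paths and cycles. Some path leads from $i$ either to the sink or to a task $j$ with $x'_j<x_j$. Such a task $j$ must be old.

Move the two flows toward each other by a small amount $\eta>0$ along this path. Both remain feasible. The allotments of $i$ become $x_i+\eta$ and $x'_i-\eta$. Those of $j$, if it exists, become $x_j-\eta$ and $x'_j+\eta$. No other allotment changes.

By convexity, the sum of the objective values of the old and the enlarged problems does not increase. Since $x$ was optimal for the old problem, the modified $x'$ is still optimal for the enlarged one. It is also closer to the original $x$, a contradiction. $\square$

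*Proof of Lemma 5.* The optimal allotments are unique by strict convexity. By Lemma 4, the price of a task never falls as more tasks arrive. Each optimum also has the following property:

$(*)$ *At every time in $I_i$, the processor runs a task whose price is at least that of $i$.*

Otherwise, transferring a little time to $i$, from idling or from a task of lower price, would save energy. Part (b) follows.

We prove (a) by induction on arrivals. Let the latest task $i$ have $\lambda_i\le\lambda$, and let $U$ be the set of times at which the current optimum runs a task of price greater than $\lambda$. Fix an interval $J$, and consider the tasks so far with windows in $J$ and arrival prices at most $\lambda$.

Those whose current price exceeds $\lambda$ do not include $i$, and by $(*)$ their windows lie in $J\cap U$. By induction, they need time at most $|J\cap U|$ at price $\lambda$. The others currently run within $J\setminus U$ at prices at most $\lambda$, so they need time at most $|J\setminus U|$ at price $\lambda$. The interval condition follows. $\square$

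*Proof of Lemma 6.* Apply Lemma 5 to the tasks of type $k$, with all exponents equal to 2. This gives (a). It also gives $\theta_k\le s_k$, where $s_k(t)$ is the rate of the final optimum for these tasks under the power function $r^2$.

For (b), we use the fact from [11] that $s_k$ is optimal for every convex power function. We include the short argument. Let $s(t)$ be the rate of any schedule that completes the tasks of type $k$. For $z\ge0$, put $U=\{t:s_k(t)>z\}$. By $(*)$, all the work that $s_k$ performs in $U$ belongs to tasks with windows inside $U$. Hence

$$\int(s-z)^+\ge\int_U(s-z)\ge\int_U(s_k-z)=\int(s_k-z)^+.$$

The function $P_k$ is an increasing limit of nonnegative combinations of the functions $(r-z)^+$ with $z\ge0$. By monotone convergence,

$$\int P_k(\theta_k)\le\int P_k(s_k)\le\int P_k(s).$$

Take $s$ to be the rate at which the optimum for the whole input works on type $k$, and sum over $k$. $\square$
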